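\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\overline{\mathbb{U}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Minimum Principle for Stochastic Differential Teams with Controlled Diffusion and Decentralized Noiseless Feedback of Subsystem Histories}
\author{Claude}
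\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive necessary conditions for team optimality under decentralized noiseless feedback when the decisions act on the diffusion coefficient of the observed states. Each control station sees the history of each diffusion-controlled subsystem up to a delay, which may be infinite. These subsystems have bounded coefficients and a uniformly elliptic covariance that satisfies a triangularity condition and an identifiability condition. The data are Lipschitz in their states (locally so for the costs), and the action sets are compact. Admissible strategies are Borel feedback laws that are limits in law of strategies with a positive reaction lag.

We show that team optimality forces a filtered costate to be a semimartingale, although the costate itself need not be one. Its bracket supplies a second order term in the Hamiltonian. At almost every time the optimal actions jointly minimize the expected Hamiltonian, even among decision rules that use all the information the stations could signal through quadratic variations. When no diffusion coefficient is controlled, the result contains Charalambous' minimum principle. Examples show that it fails for Person-by-Person (PbP) optimal strategies, and that it cannot be extended to arbitrary Borel observations of a diffusion-controlled state.
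\end{abstract}

\section{Introduction}

In a dynamic team, several control stations minimize one pay-off using different information, and the actions of one station influence what the others observe. A standard way to remove this influence is a change of probability measure that fixes the law of the observations \cite{wit88}. In continuous time this is Girsanov's theorem. It can absorb a controlled drift, but not a controlled diffusion coefficient.

In this paper we study a system on $[0,T]$ with the following features.
\begin{enumerate}
\item There are $N$ control stations, and station $i$ takes actions in a compact set $\A^i$.
\item The state is $x=(\xi,y)$. Only the drift of $\xi$ is controlled. Both the drift and the diffusion coefficient of the subsystems $y=(y^1,\ldots,y^M)$ are controlled.
\item Station $i$ observes an arbitrary nonanticipative functional $z^i(t)=h^i(t,\xi)$, with or without recall.
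\item Station $i$ also observes, without noise, the history of $y^k$ up to time $t-\delta_{ik}$, where $\delta_{ik}\in[0,\infty]$.
\end{enumerate}
The team problem is to minimize
\begin{equation}\label{cost}
J(u)=\E^u\Big\{\int_0^T\ell(t,x(t),u_t)dt+\varphi(x(T))\Big\},\qquad u=(u^1,\ldots,u^N),
\end{equation}
subject to
\begin{align}
d\xi(t)&=\sigma_0(t,\xi(t))\big(\beta(t,x(t),u_t)dt+dV^u(t)\big),\label{xi}\\
dy(t)&=g(t,x(t),u_t)dt+\sigma(t,x(t),u_t)dW^u(t),\label{y}
\end{align}
where $(V^u,W^u)$ is a standard Brownian motion. We write $a=\sigma\sigma^*$. Since $\beta$ may depend on $y$, the component $\xi$ can include noisy measurements of $y$.

The case $M=0$ is the problem of Charalambous \cite{cha13}; see also \cite{cha16}. For convex action sets and data differentiable in $u$, Theorems 3 and 4 of \cite{cha13} state that each optimal action minimizes a conditional Hamiltonian built from a scalar backward stochastic differential equation. For one controller this Hamiltonian goes back to Elliott \cite{ell77}. The exclusion of the decisions from the diffusion coefficient is singled out in \cite{cha13} as the drawback of the method. Pradhan and Y\"uksel \cite{py23} note the same restriction on the change of measure approach.

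Controlled diffusion coefficients have been treated when the information can be fixed in advance. This is so for controls adapted to the driving noise, as in Peng \cite{pen90} and, for teams, Charalambous and Ahmed \cite{ca13a}. It is also so when the state is observed through noise of uncontrolled intensity \cite{ey91,tan98,ca13b}. For memoryless partial observation, Fleming \cite{fle68} obtained conditional Hamiltonians from derivatives of the cost-to-go, using parabolic equations.

These methods do not cover (\ref{cost})--(\ref{y}). When one station changes $a$, the law of the observed paths can become singular with respect to the optimal law. Optimality says nothing about the values of the other stations' control laws on the new paths, and the cost-to-go need not have two derivatives. We know of no earlier minimum principle for decentralized Borel feedback from state histories whose diffusion coefficient is controlled.

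Our main result is Theorem~\ref{main}. It holds under Assumptions~\ref{ass}, which require boundedness, ellipticity, Lipschitz dependence on $y$, and triangularity and identifiability of $a$. For a team optimal strategy in the class of Definition~\ref{adm}, it gives the following.
\begin{itemize}
\item Let $(Q,p)$ be the integrands of the same scalar backward equation as in \cite{cha13}. A suitable filter of each block of $p$ is a semimartingale, and its bracket determines a symmetric matrix process $\Gamma$.
\item At almost every time, the optimal actions solve a static team problem, in the sense of \cite{rad62}, with pay-off
\[
\HH=\ell+Q\cdot\beta+p\cdot g+\tfrac12\tr(a\Gamma).
\]
\item The minimum holds over an enlarged information structure. In a network whose stations control their own noise intensities, the enlargement replaces the delays $\delta_{ik}$ by shortest path delays (Corollary~\ref{net}).
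\end{itemize}
No convexity or differentiability is assumed. In \cite{cha13} the necessary conditions for team and PbP optimality coincide. Here they do not (Example~\ref{ex1}).

The proof uses a variation in which all stations take part. They alternate rapidly between the optimal actions and the trial actions. From what it observes, each station reconstructs its part of a virtual trajectory that has the original covariance, and it applies its original control law to that trajectory. A free drift, known to the observers of each subsystem, keeps the virtual and true trajectories close. Varying this drift alone gives the semimartingale property.

Several ingredients are classical. Time sharing averages covariances, as in relaxed control \cite{enj87}. Removing known control effects from observations is the idea behind the static reduction of Ho and Chu \cite{hc72}. Signaling at arbitrarily small cost appears in Bismut \cite{bis73} and in Sandell and Athans \cite{sa74}. Defining $\Gamma$ through the bracket of the first order integrand comes from second order backward equations \cite{cstv07}, where the semimartingale property is part of the definition of a solution. For closed-loop formulations with full information, see also \cite{wz18}.

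Section~\ref{form} formulates the problem under a reference measure and compares it with a problem whose information is fixed. Section~\ref{opt} derives the optimality conditions and gives the examples. Section~\ref{concl} lists the cases left open, and the Appendix contains the approximation arguments.

\section{Team Problems under a Reference Measure}\label{form}

Let $\xi\in\R^n$, $y\in\R^m$ and $\A=\times_{i=1}^N\A^i$. Either $\xi$ or $y$ may be absent. We write $A:A'=\tr(A^*A')$ for matrices and $\mathcal E$ for the stochastic exponential. The lower triangular Cholesky factor of a positive definite matrix $a$ is $\ch(a)$. Weak solutions of (\ref{y}) depend on $\sigma$ only through $a$, so we take $\sigma=\ch(a)$. Convergence of processes \emph{in measure} refers to $dt\times d\PP$.

For a continuous path $U$, put $\rho_sU=U(\cdot\wedge s)$ if $s>0$, and $\rho_sU=0$ if $-\infty\le s\le0$. The information of station $i$ is
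\begin{equation}\label{info}
I^i_t=\big(z^i(t),\,(\rho_{t-\delta_{ik}}y^k)_{k\le M}\big),\qquad z^i(t)=h^i(t,\xi),
\end{equation}
where $h^i$ is progressively measurable with values in a Polish space. Thus $z^i(t)$ can be a current value, a stopped path, or a family of delayed paths.

We use the following standard fact \cite[Ch.~IV]{dm78}. A process that is progressive for the augmented filtration of a continuous process $U$ agrees almost everywhere with a Borel function of $(t,\rho_tU)$. If the process is continuous, the two can be taken to agree almost surely for all $t>0$.

\begin{assumptions}[Main assumptions]\label{ass}
All coefficients are Borel, and the following hold with a constant $K$.

{\bf (A1)} Each $\A^i\subset\R^{d_i}$ is nonempty and compact, and $\E|x(0)|^4<\infty$. If $M=0$, only $\E|x(0)|^2<\infty$ is required.

{\bf (A2)} The matrix $\sigma_0(t,\xi)$ is invertible. It is Lipschitz and of linear growth in $\xi$, uniformly in $t$.

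{\bf (A3)} The maps $\beta,g,a,\ell$ are continuous in $u$. The maps $\beta,g,a$ are bounded by $K$ and $K$-Lipschitz in $y$, and $a\ge K^{-1}I$. For $F\in\{\ell,\varphi\}$, uniformly in $(t,u)$,
\[
|F|\le K(1+|x|^2),\qquad |F(\xi,y)-F(\xi,y')|\le K(1+|\xi|+|y|+|y'|)|y-y'|.
\]

{\bf (A4)} (Triangularity) There are sets $D_k$ with $k\in D_k\subseteq\{1,\ldots,k\}$ such that $l\in D_k$ implies $D_l\subseteq D_k$ and $\delta_{il}\le\delta_{ik}$ for all $i$. For every $(t,x)$ and every $\bar a$ in the convex hull of $a(t,x,\A)$, the $(k,l)$ block of $\ch(\bar a)$ vanishes unless $l\in D_k$.

A superscript $[k]$ denotes restriction to the blocks in $D_k$. For example, $y^{[k]}=(y^l)_{l\in D_k}$, and $a^{[k]}$ is the corresponding principal submatrix.

{\bf (A5)} (Identifiability) For each $k$,
\[
a^{[k]}(t,x,u)=\alpha^k\big(t,y^{[k]},\theta^k(t,\xi,u)\big),
\]
where $\alpha^k,\theta^k$ are Borel, and $\theta^k$ is continuous in $u$ with values in a bounded Borel subset $\Theta^k$ of a Euclidean space. If $\delta_{ik}<\infty$ for some $i$, then every map $\alpha^k(t,y^{[k]},\cdot)$ is injective on $\Theta^k$.
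\end{assumptions}

By (A4), the rows of $\ch(\bar a)$ in $D_k$ are supported on the columns in $D_k$. Hence
\begin{equation}\label{chol}
\ch(\bar a)^{[k]}=\ch(\bar a^{[k]}).
\end{equation}

\begin{remark}
The drifts and costs may couple all states and all actions. Condition (A4) holds in each of the following cases.

(i) The matrix $a$ is block diagonal and the delays are arbitrary. Take $D_k=\{k\}$.

(ii) The correlations are arbitrary and may be controlled, and $\delta_{i1}\le\cdots\le\delta_{iM}$ for each $i$. Take $D_k=\{1,\ldots,k\}$.

(iii) Each subsystem has its own noise and also receives the noise of $y^1$. The coefficients of this common noise are uncontrolled, and $\delta_{i1}\le\delta_{ik}$ for all $i,k$. Take $D_k=\{1,k\}$.

Condition (A5) always holds if $a$ does not depend on $y$; take $\theta^k=a^{[k]}$. It also holds if $a^{[k]}$ depends only on $t$, $y^{[k]}$ and some of the actions, and is injective in those actions. Neither (A4) nor (A5) restricts the last block row of $a$ if no station observes $y^M$.
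\end{remark}

\subsection{Admissible Strategies via Girsanov's Theorem}

Let $\mu^i$ be Borel control laws with values in $\A^i$. Under a reference measure $\PP$, with Brownian motion $B=(V,W)$ and the prescribed law of $x(0)$, consider
\begin{equation}\label{ref}
d\xi=\sigma_0(t,\xi)dV,\qquad dy=\sigma(t,x,u_t)dW,\qquad u^i_t=\mu^i(t,I^i_t).
\end{equation}
Given a weak solution, let $\Lambda^u=\mathcal E(\int(\beta,\sigma^{-1}g)\cdot dB)$ and $d\PP^u=\Lambda^u(T)d\PP$. The integrand is bounded, so (\ref{xi}) and (\ref{y}) hold under $\PP^u$. This defines $J(u)$. Unlike in \cite{cha13}, the reference system still depends on the strategy.

\begin{definition}[Admissible Strategies]\label{adm}
Let $I^{i,\eta}_t$ be (\ref{info}) with every $\delta_{ik}$ replaced by $\delta_{ik}+\eta$. A strategy is \emph{lagged} if, for some $\eta>0$, each $u^i_t$ is a Borel function of $(t,I^{i,\eta}_t)$. Then (\ref{ref}) has a pathwise unique strong solution, constructed successively on intervals of length $\eta$. Let $J_*$ be the infimum of $J$ over lagged strategies.

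A tuple of Borel laws, together with a weak solution of (\ref{ref}), is \emph{admissible} if the law of $(x,B,u)$ is a weak limit of the corresponding laws of lagged strategies. Paths carry the uniform topology and $u$ carries the $L^2(0,T)$ topology. An admissible strategy is \emph{team optimal} if it minimizes $J$ among admissible strategies.
\end{definition}

In particular, a team optimal strategy $u^o$ satisfies $J(u^o)\le J_*$.

\begin{remark}
Some restriction on weak solutions is needed for the information constraints to have any force. Suppose one station sees only a scalar $y$ with $y(0)=0$, and $a=u\in\{1,2\}$. Consider the law ``$u_t=2$ if $\langle y\rangle_t=2t$, and $u_t=1$ otherwise''. For every Borel $\phi$ with values in $\{1,2\}$, the process $u_t\equiv\phi(\xi(0))$ gives a weak solution. The station would then act on a variable that it never observes. Definition~\ref{adm} excludes this.
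\end{remark}

\begin{lemma}[Classes of Admissible Strategies]\label{classes}
Suppose Assumptions~\ref{ass} hold, and let the stations whose actions do not enter $a$ use arbitrary Borel laws. A solution of (\ref{ref}) is admissible in each of the following cases.

{\bf (a)} The remaining stations use lagged laws. In particular, all Borel strategies are admissible if $M=0$.

{\bf (b)} The solution is unique in law, and each remaining law is either continuous in $I^i_t$ for each $t$, or is a function of $(t,(y^k(t))_{k:\delta_{ik}=0})$ that is continuous Lebesgue almost everywhere.
\end{lemma}

\begin{proof}
This is proved at the end of the Appendix.
\end{proof}

\subsection{Information Carried by the Quadratic Variation}

Fix an admissible strategy $u^o$ and its solution of (\ref{ref}). We use the usual augmentation $\mathbb F$ of the filtration of $x$, to which $u^o$ and $B$ are adapted.

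By (A5), an observer of $y^{[k]}$ can read $\theta^k$ from the quadratic variation. For an $\A$-valued process $w$, we therefore define the signals
\[
S^k[w](t)=\int_0^t\theta^k(s,\xi(s),w(s))ds.
\]
For a finite or countable list $\mathbf w=(w_0,w_1,\ldots)$, put $S^k[\mathbf w]=(S^k[w_r])_r$. Define $I^i_t[\mathbf w]$ and $I^{i,\eta}_t[\mathbf w]$ by replacing $y^k$ with $(y^k,S^k[\mathbf w])$ in $I^i_t$ and $I^{i,\eta}_t$.

Call $\mathbf w$ a \emph{protocol} if $w_0=u^o$ and, for $r\ge1$, each $w^i_r(t)$ is an $\A^i$-valued Borel function of $(t,I^i_t[w_0,\ldots,w_{r-1}])$. Thus each round may use the signals of the earlier rounds.

Let $\mathcal W$ be the set of all members of protocols. They are Borel functionals of $t$ and the path $x$, so $\mathcal W$ is separable in $L^2(dt\times d\PP)$. By concatenating countably many finite protocols, we obtain one protocol $\mathbf w^o$ whose members are dense in $\mathcal W$.

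\begin{definition}[Enlarged Information Structures]
Put $\bar I^i_t=I^i_t[\mathbf w^o]$. Let $\UU$ be the set of processes $v$ such that each $v^i_t$ is an $\A^i$-valued Borel function of $(t,\bar I^i_t)$. Let $\K^k$ be the usual augmentation of the filtration of $(y^{[k]},S^{[k]}[\mathbf w^o])$. A process $\kappa=(\kappa^1,\ldots,\kappa^M)$ with values in $\R^m$ is \emph{local} if each $\kappa^k$ is $\K^k$-progressive.
\end{definition}

Up to null sets, these objects do not depend on the choice of $\mathbf w^o$. If $M=0$, then $\bar I^i_t=I^i_t$.

\begin{lemma}[Density]\label{dense}
Every $v\in\UU$ is an $L^2$ limit of processes $v_{(q)}$ such that $(w^o_0,\ldots,w^o_{q-1},v_{(q)})$ is a protocol. Consequently $S^k[v]$ is a limit in probability of signals $S^k[w^o_r]$, and $\theta^k(t,\xi(t),v_t)$ has a $\K^k$-progressive version.
\end{lemma}

\begin{proof}
Take the conditional expectation of $v^i$ under $dt\times d\PP$ given $(t,I^i_t[w^o_0,\ldots,w^o_{q-1}])$, and compose it with a Borel nearest point map onto $\A^i$. Martingale convergence gives the first claim. The second follows from the density of $\mathbf w^o$ and the continuity of $\theta^k$ in $u$. For the last claim, take the left derivative of $S^k[v]$.
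\end{proof}

\subsection{Comparison with a Team Problem with Fixed Information}\label{aux}

Consider a list $\mathbf w=(w_0,\ldots,w_q)$ of $\A$-valued progressive processes, a probability vector $\pi=(\pi_0,\ldots,\pi_q)$, and a bounded progressive $\R^m$-valued process $\kappa$. For $F\in\{\beta,g,a,\ell\}$ put
\[
\bar F(t,y')=\sum_{r}\pi_rF(t,\xi(t),y',w_r(t)),\qquad \bar\sigma=\ch(\bar a).
\]
Define
\begin{align}
dY&=\bar\sigma(t,Y)dW-\kappa\,dt,\qquad Y(0)=y(0),\label{Y}\\
\Lambda&=\mathcal E\Big(\int c\cdot dB\Big),\qquad c=\big(\bar\beta,\ \bar\sigma^{-1}(\bar g+\kappa)\big)(t,Y),\label{Lam}\\
\mathcal J(\mathbf w,\pi,\kappa)&=\E\{\Lambda(T)\,\mathcal C\},\qquad \mathcal C=\int_0^T\bar\ell(t,Y)dt+\varphi(\xi(T),Y(T)).\label{calJ}
\end{align}
Under $\Lambda(T)\PP$, the process $(V',W')=B-\int c\,dt$ is a Brownian motion, and
\begin{equation}\label{avg}
d\xi=\sigma_0(t,\xi)\big(\bar\beta(t,Y)dt+dV'\big),\qquad dY=\bar g(t,Y)dt+\bar\sigma(t,Y)dW'.
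\end{equation}
For $1\le s<\infty$, the usual moment estimates give
\begin{equation}\label{mom}
\E\big\{\sup_t\Lambda^s\,\big|\,x(0)\big\}\le C_s,\qquad \E\big\{\sup_t(|\xi|+|Y|)^s\,\big|\,x(0)\big\}\le C_s(1+|x(0)|)^s.
\end{equation}
The constants depend only on $s$, the data and a bound for $\kappa$. In particular, the variables $\Lambda(T)\mathcal C$ are uniformly integrable over all such systems with a common bound for $\kappa$.

\begin{theorem}[Comparison of Team Problems]\label{comp}
Suppose Assumptions~\ref{ass} hold and $u^o$ is admissible. For every $v\in\UU$, every $\eps\in[0,1]$ and every bounded local $\kappa$,
\[
\mathcal J\big((u^o,v),(1-\eps,\eps),\kappa\big)\ge J_*.
\]
\end{theorem}

\begin{proof}
The proof is in the Appendix.
\end{proof}

Here $Y$ is the state of the perturbed plant, and $y$ is the virtual trajectory that the stations reconstruct. The processes $y$, $u^o$ and $v$ do not change with $\eps$ or $\kappa$. We can therefore vary the pay-off without differentiating any control law.

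\section{Team Optimality Conditions}\label{opt}

\subsection{Necessary Conditions with Controlled Diffusion}

Let $u^o$ be team optimal, and write $\PP^o,\E^o$ for $\PP^{u^o},\E^{u^o}$. Coefficients without arguments are evaluated at $(t,x(t),u^o_t)$. Put
\[
b=\sigma^{-1}g,\qquad c^o=(\beta,b),\qquad B^o=(V^o,W^o)=B-\int c^odt,\qquad \mathcal C^o=\int_0^T\ell\,dt+\varphi(x(T)).
\]
The adjoint equation is
\begin{equation}\label{bsde}
d\Psi=-\ell\,dt+Q\cdot dV^o+p\cdot\sigma\,dW^o+d\mathcal N,\qquad\Psi(T)=\varphi(x(T)),
\end{equation}
where $\mathcal N$ is a $\PP^o$-martingale orthogonal to $B^o$ with $\mathcal N(0)=0$. Its solution is given by the Kunita--Watanabe decomposition of $\E^o\{\mathcal C^o|\mathbb F_t\}$. If $x(0)$ has only two moments, the decomposition is made on each set $\{|x(0)|\le j\}$. With $Z=(Q,\sigma^*p)$, the Burkholder--Davis--Gundy inequality and (\ref{mom}) give
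\begin{equation}\label{Zb}
\E^o\Big\{\Big(\int_0^T|Z|^2dt\Big)^{s/2}\,\Big|\,x(0)\Big\}\le C_s(1+|x(0)|^2)^s,\qquad 2\le s<\infty.
\end{equation}

For $v\in\UU$, put $\Delta F=F(t,x(t),v_t)-F(t,x(t),u^o_t)$ and
\[
\gamma=\frac{d}{d\eps}\ch(a+\eps\Delta a)\Big|_{\eps=0}.
\]
The process $\gamma$ is bounded and lower triangular, and
\begin{equation}\label{gam}
\gamma\sigma^*+\sigma\gamma^*=\Delta a.
\end{equation}
By (A4), the $k$th block row of $\gamma$ is supported on the columns in $D_k$. We call this part $\gamma^k$. By (\ref{chol}), (A5) and Lemma~\ref{dense}, both $\gamma^k$ and $\sigma^{[k]}$ are $\K^k$-progressive. Hence $W^{[k]}=\int(\sigma^{[k]})^{-1}dy^{[k]}$ is $\K^k$-adapted.

\begin{lemma}[Variational Inequality]\label{var}
Suppose Assumptions~\ref{ass} hold and $u^o$ is team optimal. There is a constant $C$ such that, for all $v\in\UU$ and all local $\kappa\in L^2(dt\times d\PP^o)$,
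\begin{equation}\label{vi}
\E^o\int_0^T\Big(\Delta\ell+Q\cdot\Delta\beta+p\cdot(\Delta g+\kappa-\gamma b)\Big)dt\ge-C\|X\|,
\end{equation}
where
\[
X(t)=\int_0^t\gamma\,dW-\int_0^t\kappa\,ds,\qquad \|X\|^2=\E^o\Big\{\int_0^T|X|^2dt+|X(T)|^2\Big\}.
\]
\end{lemma}

\begin{proof}
Suppose first that $M\ge1$. Then $Z\in L^2(dt\times d\PP^o)$ by (\ref{Zb}) and (A1). Both sides of (\ref{vi}) are continuous in $\kappa$, so we may assume that $\kappa$ is bounded.

Let $0<\eps\le1$ with $\eps\|\kappa\|_\infty\le1$. Denote by $Y^\eps,c^\eps,\Lambda^\eps,\mathcal C^\eps$ the objects (\ref{Y})--(\ref{calJ}) for the data $((u^o,v),(1-\eps,\eps),\eps\kappa)$. Put $e=Y^\eps-y$. All constants below, including those in $O(\cdot)$, are independent of $\eps$, $v$ and $\kappa$.

The map $\ch$ is smooth on the compact convex set $\{K^{-1}I\le a\le KI\}$. Therefore
\[
\bar\sigma(t,Y^\eps)=\sigma+\eps\gamma+O(|e|+\eps^2),\qquad e(t)-\eps X(t)=\int_0^tO(|e|+\eps^2)\,(dW^o+b\,ds).
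\]
Since $b$ is bounded,
\[
\E^o|e(t)-\eps X(t)|^2\le C\int_0^t\E^o|e-\eps X|^2ds+C\eps^2\|X\|^2+C\eps^4.
\]
Gronwall's inequality gives
\begin{equation}\label{eb}
\|e\|\le C\eps\|X\|+C\eps^2.
\end{equation}
By (A3) we also have
\begin{align}
c^\eps-c^o&=\eps\big(\Delta\beta,\ \sigma^{-1}(\Delta g+\kappa-\gamma b)\big)+O\big(|e|+\eps^2(1+\|\kappa\|_\infty)\big),\label{cexp}\\
\mathcal C^\eps-\mathcal C^o&=\eps\int_0^T\Delta\ell\,dt+O\Big(G^\eps\Big(\int_0^T|e|dt+|e(T)|\Big)\Big),\label{Cexp}
\end{align}
where $G^\eps=1+\sup_t|x|+\sup_t|Y^\eps|$.

Let $L^\eps=\Lambda^\eps/\Lambda^{u^o}=\mathcal E(\int(c^\eps-c^o)\cdot dB^o)$. By Theorem~\ref{comp} and $J(u^o)\le J_*$, we have $\E^o\{L^\eps(T)\mathcal C^\eps\}\ge\E^o\mathcal C^o$. Computing $\E^o\{(L^\eps(T)-1)\mathcal C^o\}$ from (\ref{bsde}), we obtain
\begin{equation}\label{diff}
\E^o\{L^\eps(T)(\mathcal C^\eps-\mathcal C^o)\}+\E^o\int_0^TL^\eps Z\cdot(c^\eps-c^o)dt\ge0.
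\end{equation}

The processes $c^\eps-c^o$ are uniformly bounded and tend to zero in $L^2$. Hence $\sup_tL^\eps$ has bounded conditional moments of every order given $x(0)$, and $L^\eps\to1$ uniformly in probability. By (\ref{mom}), (\ref{Zb}) and the conditional H\"older inequality, $L^\eps(T)G^\eps$ and $L^\eps(T)\int\Delta\ell\,dt$ are bounded in $L^2(\PP^o)$, and $L^\eps Z$ is bounded in $L^2(dt\times d\PP^o)$.

Insert (\ref{cexp}) and (\ref{Cexp}) into (\ref{diff}) and divide by $\eps$. The leading terms converge to the left side of (\ref{vi}). By (\ref{eb}), the remainders are at most $C\|X\|+C\eps(1+\|\kappa\|_\infty)$ in absolute value. Letting $\eps\to0$ proves (\ref{vi}).

If $M=0$, there are no remainders in (\ref{cexp}) and (\ref{Cexp}), and $\E^o\{\sup_t|L^\eps-1|^2\,|\,x(0)\}\le C\eps^2$. Divide (\ref{diff}) by $\eps$. By the conditional Cauchy--Schwarz inequality, replacing $L^\eps$ by $1$ changes the result by at most $C\eps\,\E(1+|x(0)|^2)$. This gives (\ref{vi}) with $X=0$.
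\end{proof}

We can now state the main theorem.

\begin{theorem}[Necessary Conditions for Team Optimality]\label{main}
Suppose Assumptions~\ref{ass} hold. Let $u^o$ be team optimal in the sense of Definition~\ref{adm}, and let $(\Psi,Q,p,\mathcal N)$ solve (\ref{bsde}).

{\bf (1)} For each $k$, the filter $\E^o\{p^k(t)|\K^k_t\}$ agrees, for almost every $t$, with a $\K^k$-semimartingale
\begin{equation}\label{phat}
\hat p^k(t)=\E^o\Big\{\zeta^k+\int_t^T\vartheta^k(s)ds\,\Big|\,\K^k_t\Big\}.
\end{equation}
Here $\zeta^k$ is $\K^k_T$-measurable, $\vartheta^k$ is $\K^k$-progressive, and both are square integrable. Consequently
\begin{equation}\label{Rk}
R^k(t)=\frac{d}{dt}\langle\hat p^k,W^{[k]}\rangle_t-\Cov^o\big(p^k(t),b^{[k]}(t)\,\big|\,\K^k_t\big)
\end{equation}
is a well defined square integrable matrix process.

Let $R$ be the $m\times m$ matrix whose $k$th block row equals $R^k$ on the columns in $D_k$ and vanishes elsewhere. Let $\Gamma$ be the unique symmetric matrix such that $\sigma^*\Gamma\sigma$ and $\sigma^*R$ have the same entries on and below the diagonal. For $\mathsf u\in\A$, define
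\begin{equation}\label{ham}
\begin{split}
\HH(t,\mathsf u)={}&\ell(t,x(t),\mathsf u)+Q(t)\cdot\beta(t,x(t),\mathsf u)+p(t)\cdot g(t,x(t),\mathsf u)\\
&+\tfrac12\tr\big(a(t,x(t),\mathsf u)\Gamma(t)\big).
\end{split}
\end{equation}

{\bf (2)} For every $v\in\UU$,
\[
\E^o\int_0^T\HH(t,v_t)dt\ge\E^o\int_0^T\HH(t,u^o_t)dt.
\]

{\bf (3)} For every $t$ outside one Lebesgue null set, and for all Borel decision rules $\phi^i$ with values in $\A^i$,
\begin{equation}\label{static}
\E^o\,\HH\big(t,\phi^1(\bar I^1_t),\ldots,\phi^N(\bar I^N_t)\big)\ge\E^o\,\HH(t,u^o_t).
\end{equation}

{\bf (4)} For the same $t$, every $i$ and every $\mathsf u^i\in\A^i$,
\begin{equation}\label{cond}
\E^o\big\{\HH(t,u^{-i,o}_t,\mathsf u^i)\,\big|\,\bar I^i_t\big\}\ge\E^o\big\{\HH(t,u^o_t)\,\big|\,\bar I^i_t\big\}\qquad\PP^o\text{-a.s.},
\end{equation}
where $u^{-i,o}$ denotes the actions of the other stations. The same inequality holds with $I^i_t$ in place of $\bar I^i_t$.
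\end{theorem}

\begin{proof}
{\bf (1)} In Lemma~\ref{var}, take $v=u^o$ and let only the $k$th block of $\kappa$ be nonzero. Using both $\kappa$ and $-\kappa$ gives
\[
\Big|\E^o\int_0^Tp^k\cdot\kappa^kdt\Big|\le C\|U\|,\qquad U(t)=\int_0^t\kappa^kds.
\]
The pairs $(U,U(T))$ form a subspace of the product of two Hilbert spaces: the square integrable $\K^k$-progressive processes, and $L^2(\K^k_T)$. By the Riesz representation theorem, there is a pair $(\vartheta^k,\zeta^k)$ in this product such that
\begin{align*}
\E^o\int_0^Tp^k\cdot\kappa^kdt&=\E^o\Big\{\int_0^T\vartheta^k\cdot U\,dt+\zeta^k\cdot U(T)\Big\}\\
&=\E^o\int_0^T\kappa^k(t)\cdot\Big(\zeta^k+\int_t^T\vartheta^kds\Big)dt.
\end{align*}
Since $\kappa^k$ is arbitrary, this proves (\ref{phat}).

Let $\hat b^{[k]}$ be the $\K^k$-optional projection of $b^{[k]}$ under $\PP^o$. The innovation $\hat W=W^{[k]}-\int\hat b^{[k]}dt$ is a $(\K^k,\PP^o)$-Brownian motion, and $\hat p^k+\int\vartheta^kdt$ is a square integrable martingale. By the Kunita--Watanabe decomposition,
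\[
\langle\hat p^k,W^{[k]}\rangle=\langle\hat p^k,\hat W\rangle=\int r^kdt
\]
with $r^k$ square integrable. Since $b$ is bounded, $R^k$ is square integrable too.

{\bf (2)} Fix $v\in\UU$. For $\lambda\ge1$, put
\[
X_\lambda(t)=\int_0^te^{-\lambda(t-s)}\gamma(s)\,dW(s),\qquad\kappa=\lambda X_\lambda.
\]
The process $\kappa$ is local, because $X^k_\lambda$ involves only $\gamma^k$ and $W^{[k]}$. Since $dX_\lambda=\gamma\,dW-\kappa\,dt$, the process $X$ of Lemma~\ref{var} equals $X_\lambda$. As $\gamma$ and $b$ are bounded, $\|X_\lambda\|\le C\lambda^{-1/2}$.

In the filtration $\K^k$ we have $dX^k_\lambda=\gamma^kd\hat W+(\gamma^k\hat b^{[k]}-\kappa^k)dt$. Integration by parts gives
\[
\E^o\{\zeta^k\cdot X^k_\lambda(T)\}=\E^o\int_0^T\Big(\hat p^k\cdot(\gamma^k\hat b^{[k]}-\kappa^k)-\vartheta^k\cdot X^k_\lambda+\gamma^k:r^k\Big)dt.
\]
The terms containing $\zeta^k$ and $\vartheta^k$ tend to zero as $\lambda\to\infty$. Therefore
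\[
\E^o\int_0^Tp^k\cdot\kappa^kdt=\E^o\int_0^T\hat p^k\cdot\kappa^kdt\longrightarrow\E^o\int_0^T\big(\hat p^k\cdot\gamma^k\hat b^{[k]}+\gamma^k:r^k\big)dt.
\]
Conditioning on $\K^k_t$ also gives, for almost every $t$,
\[
\E^o\{p^k\cdot\gamma^kb^{[k]}\}=\E^o\big\{\hat p^k\cdot\gamma^k\hat b^{[k]}+\gamma^k:\Cov^o(p^k,b^{[k]}|\K^k_t)\big\}.
\]
Summing over $k$ and passing to the limit in (\ref{vi}), we obtain
\begin{equation}\label{limvi}
\E^o\int_0^T\big(\Delta\ell+Q\cdot\Delta\beta+p\cdot\Delta g+\gamma:R\big)dt\ge0.
\end{equation}
The matrix $\sigma^{-1}\gamma$ is lower triangular. By the definition of $\Gamma$ and (\ref{gam}),
\[
\gamma:R=(\sigma^{-1}\gamma):(\sigma^*R)=(\sigma^{-1}\gamma):(\sigma^*\Gamma\sigma)=\tr(\gamma^*\Gamma\sigma)=\tfrac12\tr(\Delta a\,\Gamma).
\]
Thus (\ref{limvi}) is statement (2).

{\bf (3)} Fix a countable algebra generating the Borel sets of the space in which $\bar I^i_t$ takes values. Consider the simple functions on this algebra with values in a countable dense subset of $\A^i$. They form a countable family. Under any probability measure, they approximate every $\A^i$-valued Borel map in probability.

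For a tuple of such functions, apply (2) with $v^i_t=\phi^i(\bar I^i_t)$ on an arbitrary Borel set of times, and $v=u^o$ elsewhere. This gives (\ref{static}) for almost every $t$. Remove the countably many exceptional sets, and also the null set on which $\E^o\sup_{\mathsf u}|\HH(t,\mathsf u)|=\infty$. Continuity in $\mathsf u$ and dominated convergence extend (\ref{static}) to all Borel rules.

{\bf (4)} The event on which (\ref{cond}) fails belongs to $\sigma(\bar I^i_t)$. In (\ref{static}), let station $i$ use $\mathsf u^i$ on this event and $u^{i,o}_t$ elsewhere, and leave the other actions unchanged. This shows that the event is null. Conditioning on $I^i_t$ gives the last assertion.
\end{proof}

\begin{remark}[Uncontrolled Diffusion]
Let $M=0$ and $f=\sigma_0\beta$. Then all Borel strategies are admissible, $\mathcal N=0$ by martingale representation, and $\HH=\ell+Q\cdot\sigma_0^{-1}f$. Statements (2) and (4) give \cite[Theorem 4]{cha13} without its convexity and differentiability assumptions. Multiplying $\HH$ by $\Lambda^{u^o}(t)$ gives the reference measure form \cite[Theorem 3]{cha13}. In addition, (2) and (3) allow simultaneous deviations of all stations.
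\end{remark}

\begin{remark}[Meaning of $\Gamma$]
Suppose $p$ is a square integrable It\^o process whose $dW^o$ coefficient is $\Gamma_0\sigma$, with $\Gamma_0$ symmetric. For a smooth Markov cost-to-go, $\Gamma_0$ is its Hessian in $y$. Performing the integration by parts in the proof of (2) in $\mathbb F$ shows that $\E^o\int\tr(\Delta a\,\Gamma)dt=\E^o\int\tr(\Delta a\,\Gamma_0)dt$ for all $v\in\UU$. Thus (\ref{Rk}) recovers the part of the Hessian on which the stations can act, and this part exists even when the Hessian does not. The covariance in (\ref{Rk}) is the correction familiar from nonlinear filtering \cite{fkk72}.
\end{remark}

For interconnected subsystems with delayed sharing, the enlarged information can be computed explicitly.

\begin{corollary}[Networks with Delayed Sharing]\label{net}
Let $\xi$ be absent, $M=N$, $\delta_{ii}=0$, and
\[
dy^i=g^i(t,y,u_t)dt+\sigma^i(t,y^i,u^i_t)dW^{i,u},\qquad a^i=\sigma^i\sigma^{i*}.
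\]
Suppose (A1) and (A3) hold, each $\A^i$ has at least two points, and each $a^i(t,y^i,\cdot)$ is injective. Let $\bar\delta_{ik}$ be the minimum of $\delta_{ij_1}+\delta_{j_1j_2}+\cdots+\delta_{j_sk}$ over all chains from $i$ to $k$, and put
\[
\mathcal G^i_t=\sigma\big(\rho_{t-\bar\delta_{ik}}y^k:\ k\le N\big).
\]
If $u^o$ is team optimal, then for almost every $t$ both $\sigma(\bar I^i_t)$ and $\K^i_t$ equal $\mathcal G^i_t$ up to null sets. The matrix $\Gamma$ is block diagonal, with blocks $\Gamma^i$, and $u^{i,o}_t$ minimizes
\[
\mathsf u^i\longmapsto\E^o\big\{(\ell+p\cdot g)(t,y(t),u^{-i,o}_t,\mathsf u^i)\,\big|\,\mathcal G^i_t\big\}+\tfrac12\tr\big(a^i(t,y^i(t),\mathsf u^i)\Gamma^i(t)\big).
\]
If $y^i$ is scalar, then $a^i\Gamma^i=\frac{d}{dt}\langle\hat p^i,y^i\rangle_t-\Cov^o(p^i,g^i|\mathcal G^i_t)$.
\end{corollary}

\begin{proof}
Conditions (A4) and (A5) hold with $D_k=\{k\}$ and $\theta^k=u^k$. The triangle inequality for $\bar\delta$ gives $\mathcal G^k_{t-\delta_{ik}}\subseteq\mathcal G^i_t$. By induction on $r$, the $i$th component of each member $w_r$ of a protocol is $\mathcal G^i$-progressive. Hence $\sigma(\bar I^i_t)\subseteq\mathcal G^i_t$.

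Conversely, let $E\in\sigma(\bar I^k_s)$ with $0<s<t-\delta_{ik}$. After time $s$, let station $k$ use one fixed action on $E$ and a different one off $E$. Leaving all other actions as in $u^o$ defines $v\in\UU$. By Lemma~\ref{dense}, the path $\rho_{t-\delta_{ik}}S^k[v]$ is almost surely determined by $\bar I^i_t$, and therefore so is $E$. Letting $s\uparrow t-\delta_{ik}$ gives $\sigma(\bar I^k_{t-\delta_{ik}})\subseteq\sigma(\bar I^i_t)$ up to null sets. Iteration along a shortest chain gives $\mathcal G^i_t\subseteq\sigma(\bar I^i_t)$.

The same arguments show that $(y^i,S^i[\mathbf w^o])$ generates $\mathcal G^i_t$ for $t>0$, up to null sets. By separability, taking right limits changes this filtration at no more than countably many times. The remaining claims follow from Theorem~\ref{main}, because $R$ and $\sigma$ are block diagonal.
\end{proof}

\subsection{PbP Optimality and Limits of the Conditions}

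In the examples all drifts vanish, $y$ is scalar, and $y(0)=0$. Superscripts on $u$ label stations. Quadratic variation is computed pathwise along dyadic partitions.

\begin{example}[The new term is needed, and PbP optimality is not enough]\label{ex1}
Let $T=1$, $\A^1=[-1,1]$, $\A^2=\{1,2\}$, $\varphi=0$, and
\[
a=u^2,\qquad\ell=-u^1y+\tfrac12(u^2-1).
\]
Station 1 sees $y$ without delay, and station 2 sees nothing. All Borel strategies are admissible by Lemma~\ref{classes}(a).

Put $\Sigma(t)=\int_0^tu^2_sds$ and $c_0=\sqrt{2/\pi}$. The best reply of station 1 is $u^1_t=\sgn y(t)$, and it gives
\[
J=-c_0\int_0^1\sqrt{\Sigma(t)}\,dt+\tfrac12(\Sigma(1)-1).
\]
For this reply, $p(t)=-\E\{\int_t^1\sgn y(s)ds\,|\,\mathbb F_t\}$ and $\K^1=\mathbb F$. Differentiating the Gaussian kernel gives $\E\Gamma(t)=-c_0\int_t^1\Sigma(s)^{-1/2}ds$. Therefore
\begin{equation}\label{switch}
\E\big\{\HH(t,u^1_t,2)-\HH(t,u^1_t,1)\big\}=\frac12-\frac{c_0}2\int_t^1\Sigma(s)^{-1/2}ds.
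\end{equation}

For fixed $\Sigma(1)=1+\tau$, the function $\Sigma$ is pointwise largest when $u^2=2$ exactly on $[0,\tau]$. Along these strategies,
\[
\frac{dJ}{d\tau}=\frac12-c_0\big(\sqrt{1+\tau}-\sqrt{2\tau}\big).
\]
This is increasing and has one zero $\tau\in(0,1)$, which gives a team optimal strategy. The function (\ref{switch}) changes sign exactly at this $\tau$, as Theorem~\ref{main} requires. Without $\Gamma$, the Hamiltonian would wrongly select $u^2\equiv1$.

Now let $u^2\equiv1$. Let station 1 use $\sgn y(t)$ while $\langle y\rangle_t=t$, and $0$ otherwise. Station 1 is playing a best reply. If station 2 deviates, it pays the additional running cost and loses the reward $|y(t)|$ from the time the deviation begins. So this strategy is PbP optimal. However, (\ref{switch}) now equals $\frac12-c_0(1-\sqrt t)$, which is negative for small $t$. Thus (\ref{cond}) fails.
\end{example}

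\begin{example}[The costate must be filtered]
Let $T=2$, and let $\xi,y$ be independent Brownian motions starting at zero. One station sees $y$ only. Let $\A^1=[-1,1]$, $\ell=\xi u$ and $\varphi=0$. Every strategy has zero pay-off and is optimal. For $\phi\in L^2(0,1)$, choose $u_t=1_{\{t>1\}}\sin\int_0^1\phi\,dy$. For $t<1$,
\[
p(t)=\phi(t)\,\xi(t)\cos\Big(\int_0^t\phi\,dy\Big)\exp\Big(-\frac12\int_t^1\phi^2ds\Big).
\]
If $\phi$ has no c\`adl\`ag version on any interval, then $p$ has no semimartingale version. Its filter is zero.
\end{example}

\begin{example}[Arbitrary observations of $y$ cannot be allowed]\label{ex3}
Let $T=2$, take the action sets of Example~\ref{ex1}, and let $\xi$ be a Brownian motion with $\xi(0)=\pm1$ equally likely. Let $a=u^2$ for $t\le1$ and $a=1$ afterwards. Let $\varphi=0$ and
\[
\ell=-(u^2-1)1_{\{t\le1\}}-2u^1\xi\,1_{\{t>1\}}.
\]
Station 2 sees nothing. Station 1 sees only $\xi(0)1_{\{t>1,\ \langle y\rangle_1=1\}}$. This is a progressively measurable functional of $x$, as allowed in \cite{cha13}, but it is not of the form (\ref{info}).

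The strategy $u^2\equiv1$, $u^1_t=\xi(0)1_{\{t>1\}}$ has pay-off $-2$. If $u^2=2$ on a subset of $[0,1]$ of positive measure, then station 1 learns nothing and the pay-off is at least $-1$. So the first strategy is team optimal. Its process $\Psi$ depends on $\xi$ only, so $p=0$ and $\Gamma=0$. On $[0,1]$ the Hamiltonian (\ref{ham}) is strictly smaller at $u^2=2$ than at the optimal action.
\end{example}

\section{Conclusions and Future Work}\label{concl}

Under Assumptions~\ref{ass}, and for the strategies of Definition~\ref{adm}, the minimum principle for decentralized noiseless feedback extends to controlled diffusion coefficients. The scalar adjoint equation still suffices. The additional term in the Hamiltonian comes from a filter of its integrand, whose regularity is a consequence of team optimality.

The conditions are necessary ones, and we have not addressed sufficiency or existence. Example~\ref{ex3} shows that some restriction on the observations of $y$ is unavoidable, but we do not claim that (A4) and (A5) are the weakest possible. Memoryless or sampled observation of a diffusion-controlled subsystem is not covered. Neither are general correlations between the noises of separately observed subsystems. In these cases our reconstruction of the virtual trajectory does not apply.

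\section{Appendix}

Assumptions~\ref{ass} are in force throughout. We begin with two standard approximation facts.

\begin{lemma}[Borel Maps of Convergent Arguments]\label{borel}
Let $U_n\to U$ in measure on a finite measure space, with values in a Polish space.

{\bf (a)} If $\phi$ is Borel with values in a compact set $A\subset\R^d$, there are $A$-valued Borel maps $\phi_n$ with $\phi_n(U_n)\to\phi(U)$ in measure.

{\bf (b)} If all $U_n$ have the law of $U$, then $\phi(U_n)\to\phi(U)$ in measure for every Borel map $\phi$ into a Polish space.
\end{lemma}

\begin{proof}
For (a), choose bounded continuous $\psi_j$ with $\psi_j(U)\to\phi(U)$ in measure. If $j(n)\to\infty$ slowly enough, then $\psi_{j(n)}(U_n)\to\phi(U)$. Compose with a Borel nearest point map onto $A$, which at most doubles the error.

For (b), Lusin's theorem gives a compact set on which $\phi$ is uniformly continuous and whose complement has arbitrarily small mass under the common law.
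\end{proof}

Suppose $\xi^n\to\xi$ in probability and all these processes have the same law. By (b),
\begin{equation}\label{lusin}
h^i(t,\xi^n)\to h^i(t,\xi),\qquad F(t,\xi^n(t),\cdot,\cdot)\to F(t,\xi(t),\cdot,\cdot)
\end{equation}
in measure, for $F\in\{\beta,g,a,\ell,\theta^k\}$. The second convergence is locally uniform in $(y,u)$. Likewise $\varphi(\xi^n(T),\cdot)\to\varphi(\xi(T),\cdot)$ locally uniformly, in probability.

\begin{lemma}[Continuous Dependence]\label{stab}
On one probability space, consider systems (\ref{Y})--(\ref{calJ}) indexed by $n\le\infty$, each with its own filtration and Brownian motion $B^n$. Let the initial law and the length of the list be fixed, and let the $\kappa^n$ be uniformly bounded. Suppose $(x^n(0),B^n)\to(x^\infty(0),B^\infty)$ in probability, $\pi^n\to\pi^\infty$, and $(\mathbf w^n,\kappa^n)\to(\mathbf w^\infty,\kappa^\infty)$ in measure. Then $Y^n\to Y^\infty$ uniformly in probability, and the pay-offs $\mathcal J$ converge.
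\end{lemma}

\begin{proof}
The process $\xi^n$ is a fixed Borel function of $(x^n(0),V^n)$. It converges by Lemma~\ref{borel}(b), so (\ref{lusin}) holds.

Suppose uniformly bounded progressive integrands $H^n$ converge to $H^\infty$ in measure. Then $\int H^ndB^n\to\int H^\infty dB^\infty$ uniformly in probability. To see this, replace each integrand on every cell of a uniform grid by its average over the preceding cell. The resulting finite sums converge. The averaging is a contraction in $L^2$, so Doob's inequality bounds the upper limit of the errors by a multiple of the $L^2$ error for $H^\infty$. That error vanishes with the mesh.

By induction, each Picard iterate of (\ref{Y}) therefore converges as $n\to\infty$. The iterates approximate $Y^n$ in $L^2$ uniformly in $n$, so $Y^n\to Y^\infty$. It follows that $\Lambda^n(T)$ and $\mathcal C^n$ converge in probability. Their products are uniformly integrable by (\ref{mom}).
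\end{proof}

The next lemma shows that averaged coefficients and explicit signals give no advantage over the original system.

\begin{lemma}[Time Sharing]\label{share}
Let all $\pi_r$ be positive and let $\eta>0$. Suppose $(\xi,Y,\mathbf w)$ is a weak solution of (\ref{avg}) with the prescribed initial law. Put $S^k=S^k[\mathbf w]$, and suppose
\begin{equation}\label{fb}
w^i_r(t)=\nu^i_r\big(t,z^i(t),(\rho_{t-\delta_{ik}-\eta}(Y^k,S^k))_{k\le M}\big)
\end{equation}
for $\A^i$-valued Borel maps $\nu^i_r$. Then the expectation of $\mathcal C$ under this solution is at least $J_*$.
\end{lemma}

\begin{proof}
Removing the drift by Girsanov's theorem gives
\begin{equation}\label{nodrift}
d\xi=\sigma_0(t,\xi)dV,\qquad dY=\bar\sigma(t,Y)dW,
\end{equation}
together with (\ref{fb}). Because of the lag, this system has a pathwise unique strong solution. Hence both (\ref{nodrift}), (\ref{fb}) and (\ref{avg}), (\ref{fb}) are unique in law. Let $\Xi=(x(0),V,\xi,Y,S,\mathbf w)$ denote the solution without drift.

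\emph{Step 1: strategies for the original system.} Divide each interval $[j/n,(j+1)/n)$ into consecutive parts of relative lengths $\pi_0,\ldots,\pi_q$. Let $\chi^n_r$ be the indicator of the union of the $r$th parts. Then $\chi^n_r\to\pi_r$ weakly$^*$ in $L^\infty(0,T)$.

For Borel maps $\nu^{i,n}_r$ to be chosen, solve $dy^n=\sigma(t,\xi,y^n,u^n)dW$ with
\begin{align*}
u^n&=\sum_r\chi^n_rw^n_r,\qquad S^{k,n}_r(t)=\frac1{\pi_r}\int_0^t\chi^n_r(s)\,\theta^k(s,\xi(s),u^n_s)ds,\\
w^{i,n}_r(t)&=\nu^{i,n}_r\big(t,z^i(t),(\rho_{t-\delta_{ik}-\eta}(y^{k,n},S^{k,n}))_{k\le M}\big).
\end{align*}
Suppose $\delta_{ik}<\infty$. The derivative of $\langle y^{[k],n}\rangle$ is $\alpha^k(t,y^{[k],n},\theta^k(t,\xi,u^n))$. By (A5) and the Lusin--Souslin theorem, $\theta^k$ is a Borel function of $t$, $y^{[k],n}(t)$ and this derivative. Hence $S^{k,n}$ is a nonanticipative functional of $y^{[k],n}$. Since $\delta_{il}\le\delta_{ik}$ for $l\in D_k$, the process $u^n$ comes from a lagged strategy. In particular, $J(u^n)\ge J_*$.

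\emph{Step 2: averaging.} Put $\Xi^n=(x(0),V,\xi,y^n,S^n,\mathbf w^n)$. Suppose copies of a subsequence converge almost surely, and denote the components of the limit as those of $\Xi$. For $F\in\{\beta,g,a,\ell\}$, (\ref{lusin}) shows that $F(\cdot,\xi^n,y^n,w^n_r)$ converges in $L^1(0,T)$, in probability. The weak$^*$ convergence of $\chi^n_r$ then gives
\begin{equation}\label{ave}
\int_0^tF(s,\xi^n,y^n,u^n)ds=\sum_r\int_0^t\chi^n_rF(s,\xi^n,y^n,w^n_r)ds\longrightarrow\int_0^t\bar F(s,Y)ds
\end{equation}
in probability. The same argument for $\theta^k$ shows that the limit of $S^{k,n}$ is $S^k[\mathbf w]$.

The martingale identities for $(V^n,y^n)$ and their brackets pass to the limit, since the increments have bounded moments of all orders. Thus $(V,Y)$ is a continuous martingale, in the filtration of the limit, with bracket $\int\operatorname{diag}(I,\bar a)dt$. By L\'evy's theorem, the limit solves (\ref{nodrift}). The same holds when the last three components of $\Xi^n$ are restricted to an initial time interval.

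\emph{Step 3: choice of the laws.} We choose $\nu^n$ so that $\Xi^n\to\Xi$ in law. Let $\Xi^n_j$ and $\Xi_j$ be obtained by restricting the last three components to $[0,j\eta\wedge T]$, while keeping the whole paths of $V$ and $\xi$. Assume $\nu^n$ has been chosen up to time $j\eta$ and that $\Xi^n_j\to\Xi_j$ in law. This is trivial for $j=0$.

Use Skorokhod's representation for this convergence. For $t\in(j\eta,(j+1)\eta]$, the arguments of $\nu^{i,n}_r$ are functions of $\Xi^n_j$. By (\ref{lusin}), they converge in measure to the arguments in (\ref{fb}). Lemma~\ref{borel}(a) provides maps $\nu^{i,n}_r$ on this interval for which $\mathbf w^n\to\mathbf w$ there, jointly with $\Xi^n_j\to\Xi_j$.

With this choice the laws of $\Xi^n_{j+1}$ are tight, because $a$ and $\theta^k$ are bounded. Every limit satisfies (\ref{fb}) by construction, and (\ref{nodrift}) by Step 2, up to time $(j+1)\eta\wedge T$. Uniqueness in law gives $\Xi^n_{j+1}\to\Xi_{j+1}$. Finitely many steps reach $T$.

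\emph{Step 4: the pay-offs.} The densities $\Lambda^{u^n}(T)$ are bounded in $L^2$. Along a subsequence and on a Skorokhod space, $(\Xi^n,\Lambda^{u^n}(T))\to(\Xi,\Lambda')$ almost surely, and the densities converge in $L^1$.

Under the $n$th density, $(V^n-\int\beta\,dt,\ y^n-\int g\,dt)$ is a martingale with bracket $\int\operatorname{diag}(I,a)dt$, and the initial state has the prescribed law. By (\ref{ave}) and uniform integrability, the corresponding statements hold for $\Xi$ under the density $\Lambda'$, with $\bar\beta,\bar g,\bar a$. So under $\Lambda'$ the limit has the unique law of (\ref{avg}), (\ref{fb}).

Finally, apply (\ref{ave}) to $\ell$, and use the convergence of the terminal costs and (\ref{mom}). Along the subsequence, $J(u^n)$ converges to the expectation of $\mathcal C$ under that law. Since $J(u^n)\ge J_*$, the lemma follows.
\end{proof}

\begin{lemma}[Reconstruction of the Virtual Trajectory]\label{decode}
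Let $w_0$ be a lagged strategy, with solution $(\xi,y)$ of (\ref{ref}). Let $\mathbf w=(w_0,\ldots,w_q)$ be progressive, and put $S^k=S^k[\mathbf w]$. Suppose that, for some $\eta>0$, each $w^i_r(t)$ is a Borel function of $(t,I^{i,\eta}_t[\mathbf w])$, and each $\kappa^k(t)$ is a bounded Borel function of $(t,\rho_{t-\eta}(y^{[k]},S^{[k]}))$. If all $\pi_r$ are positive, then $\mathcal J(\mathbf w,\pi,\kappa)\ge J_*$.
\end{lemma}

\begin{proof}
Let $Y$ solve (\ref{Y}), and let $\mathcal Y^k$ be the augmented filtration of $(Y^{[k]},S^{[k]})$. We claim that $y^{[k]}$ is $\mathcal Y^k$-adapted.

At time zero, $y(0)=Y(0)$. Suppose the claim holds on $[0,j\eta]$. Since $D_l\subseteq D_k$ for $l\in D_k$, the process $\kappa^{[k]}$ is then $\mathcal Y^k$-progressive up to time $(j+1)\eta$. By (A4), (\ref{chol}) and (A5),
\begin{align*}
dW^{[k]}&=\ch\Big(\sum_r\pi_r\alpha^k(t,Y^{[k]},\dot S^k_r)\Big)^{-1}\big(dY^{[k]}+\kappa^{[k]}dt\big),\\
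dy^{[k]}&=\ch\big(\alpha^k(t,y^{[k]},\dot S^k_0)\big)\,dW^{[k]}.
\end{align*}
The first equation shows that $W^{[k]}$ is $\mathcal Y^k$-adapted up to time $(j+1)\eta$. The second is a Lipschitz equation with $\mathcal Y^k$-progressive coefficients, so its solution $y^{[k]}$ is adapted up to that time as well. The claim follows by induction.

Thus $\rho_sy^k$ is a Borel function of $(s,\rho_s(Y^{[k]},S^{[k]}))$. Take $s=t-\delta_{ik}-\eta$ and use $\delta_{il}\le\delta_{ik}$ for $l\in D_k$. This shows that $\mathbf w$ has the form (\ref{fb}). Under $\Lambda(T)\PP$ the system solves (\ref{avg}), so Lemma~\ref{share} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{comp}]
By Lemma~\ref{dense}, martingale convergence for $\kappa$, and Lemma~\ref{stab}, it suffices to treat the following case. There is a finite protocol $\mathbf w=(w_0,\ldots,w_q)$ with $q\ge1$ and $w_q=v$, and each $\kappa^k(t)$ is a bounded Borel function of $(t,\rho_t(y^{[k]},S^{[k]}[\mathbf w]))$.

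By admissibility and Skorokhod's representation, there are lagged strategies $u^n$ such that $(x^n,B^n,u^n)\to(x,B,u^o)$ almost surely. A lag can always be decreased, so we may assume that their lags $\eta_n$ tend to zero. Put $w^n_0=u^n$.

Suppose $w^n_0,\ldots,w^n_{r-1}$ have been constructed and converge in measure to $w_0,\ldots,w_{r-1}$. By (\ref{lusin}), their signals converge uniformly in probability. The map $s\mapsto\rho_sU$ is left continuous for each continuous path $U$. Hence
\[
I^{i,\eta_n}_t[w^n_0,\ldots,w^n_{r-1}]\longrightarrow I^i_t[w_0,\ldots,w_{r-1}]
\]
in measure, where the left side is formed from $x^n$. By Lemma~\ref{borel}(a), there are $\A^i$-valued Borel functions $w^{i,n}_r(t)$ of $t$ and the left side that converge in measure to $w^i_r$. This constructs $\mathbf w^n\to\mathbf w$.

In the same way, we obtain uniformly bounded $\kappa^n\to\kappa$ such that $\kappa^{k,n}(t)$ is a Borel function of $(t,\rho_{t-\eta_n}(y^{[k],n},S^{[k]}[\mathbf w^n]))$.

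Choose positive probability vectors $\pi^n\to(1-\eps,0,\ldots,0,\eps)$. Lemma~\ref{decode} gives $\mathcal J(\mathbf w^n,\pi^n,\kappa^n)\ge J_*$. By Lemma~\ref{stab}, these pay-offs converge to $\mathcal J((u^o,v),(1-\eps,\eps),\kappa)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{classes}]
First consider the stations whose actions enter $a$. In case (a), leave their laws unchanged. In case (b), apply their laws to $I^{i,1/n}_t$ or to the delayed values $y^k(t-1/n)$, respectively, reading the latter as zero for $t\le1/n$.

In case (b) the resulting laws of $(x^n,B^n)$ are tight. Pass to an almost surely convergent subsequence on a Skorokhod space. The limit $B$ is a Brownian motion in the filtration of the limit $(x,B)$, and $y$ is a martingale with $K^{-1}I\le d\langle y\rangle/dt\le KI$. By Krylov's estimate \cite[Ch.~2]{kry80}, such a process satisfies $\E\int_0^T1_E(t,y(t))dt=0$ for every Lebesgue null set $E$.

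Together with (\ref{lusin}), this shows that the actions of these stations converge in measure to $\mu^i(t,I^i_t)$. By Lemma~\ref{stab}, the limit solves (\ref{ref}). By uniqueness, it has the law of the given solution.

In both cases, the other stations do not affect $(x^n,B^n)$. Their records $I^{i,1/n}_t$ converge in measure to $I^i_t$. Lemma~\ref{borel}(a) therefore gives lagged laws for them whose actions converge to $\mu^i(t,I^i_t)$.
\end{proof}

\end{document}
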